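# Optimal Soft Updates under Exponential and Linear Decay: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the soft update problem of Bastopcu and Ulukus. The age of information starts at zero and grows at unit rate, except during at most $N$ update periods, in which it decays exponentially or linearly. The updates may occupy a total time of at most $T_c$ in a session of length $T$, where $0<T_c<T$. Bastopcu and Ulukus found policies that minimize the average age, and showed that $N$ updates of equal length $T_c/N$ are optimal in both models. We give a short proof that treats the two models in the same way. We bound the cost of every policy from below by a quadratic function of one number, the total age removed by its updates. The minimum of this parabola is attained by a policy, and the equality conditions identify all optimal policies. The only tools are the Cauchy–Schwarz inequality and the concavity of $\tanh$.

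## I. Introduction

We consider a receiver whose information grows stale unless a provider refreshes it. In much of the literature on age of information, an update is a packet that lowers the age at the instant it arrives. The delay before its arrival may be random [3]–[5] or controlled by the transmitter [6], [7]; see [8] for a survey. Bastopcu and Ulukus [1], [2] introduced *soft updates*, which lower the age continuously for as long as they last. The decay is exponential in one of their models and linear in the other. Similar scheduling questions arise for rest breaks [9], [10], and equal, evenly spaced breaks are also optimal in the model of [10].

The main result of [1] gives an optimal schedule in closed form for both models, when the initial age is zero and the number and total duration of the updates are limited. Each model has two regimes, depending on the size of the time budget. For exponential decay, the proof in [1] studies the KKT conditions of a non-convex program. It separates four patterns of active constraints, eliminates three of them by differentiating the optimal value in $N$, and uses an induction for large budgets. For linear decay, it uses four lemmas, including two proofs by contradiction and another Lagrangian. We are not aware of a simpler proof in the later literature.

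In this paper, we prove the same result by following a single quantity, the total age $D$ removed by the updates. Whatever age is not removed is still present at the end of the session, so a small $D$ is costly. On the other hand, age must build up before it can be removed, so a large $D$ is costly as well. We bound both costs from below by quadratics in $D$.

We show that the resulting parabola gives the exact minimum. The two regimes of each model correspond to whether or not its vertex lies in the allowed range of $D$. Existence of an optimal policy, full use of the budget, and the dependence on $N$ all follow from the equality conditions. No multipliers or perturbations of a policy are needed.

The model, the variables and the optimal schedules are due to [1]. So are the splitting of the area in (4) below, and the plan of finding a lower bound and then attaining it, which [1, Lemma 3] applies to part of the linear model. Our contribution is the reduction to $D$ and the resulting proof. We use no result of [1] in it.

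## II. System Model and the Problem

Fix an integer $N\ge1$, a decay parameter $\alpha>0$, and times $0<T_c<T$. The excluded budgets are trivial: $T_c=0$ allows no updating, and $T_c\ge T$ allows the age to be held at zero throughout.

A *policy* divides $[0,T]$ into consecutive periods of lengths

$$s_1,\;c_1,\;s_2,\;c_2,\;\dots,\;s_N,\;c_N,\;s_{N+1}\ \ge 0,\qquad \sum_{i=1}^N c_i\le T_c .$$

The $s_i$ are the lengths of the aging periods, and the $c_i$ are the lengths of the updates. Since zero lengths are allowed, policies with fewer than $N$ updates are included.

The age $a(t)$ is continuous, starts at $a(0)=0$, and has slope $1$ during aging periods. Let $[t_i,t_i']$ be the $i$th update period, and put $x_i=a(t_i)$ and $y_i=a(t_i')$. For $t\in[t_i,t_i']$,

$$a(t)=\begin{cases}x_i\,e^{-\alpha(t-t_i)} & \text{in the exponential model,}\\[2pt] \big(x_i-\alpha(t-t_i)\big)^+ & \text{in the linear model,}\end{cases}\tag{1}$$

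where $r^+=\max\{r,0\}$. Minimizing the average age is the same as minimizing the total age

$$A_T=\int_0^T a(t)\,dt. \tag{2}$$

We write

$$R=T-T_c,\qquad d_i=x_i-y_i\ge0,\qquad D=\sum_{i=1}^N d_i,$$

and set $y_0=0$ and $x_{N+1}=a(T)$. The $i$th aging period has length $x_i-y_{i-1}$, and the area under the age in that period is $(x_i^2-y_{i-1}^2)/2$. Summing the lengths gives

$$x_{N+1}+D=T-\sum_{i=1}^N c_i\ \ge R. \tag{3}$$

Summing the areas, and adding those of the update periods, gives

$$A_T=\frac{x_{N+1}^2}{2}+B,\qquad B=\sum_{i=1}^N\left(\frac{x_i^2-y_i^2}{2}+\int_{t_i}^{t_i'}a(t)\,dt\right). \tag{4}$$

The following lemma, which holds in both models, turns a lower bound on $B$ into a lower bound on $A_T$.

**Lemma 1.** *Let $F$ be strictly increasing on $[0,\infty)$, and suppose that a policy satisfies $B\ge F(D)$. Then, with $u=\min\{D,R\}$,*

$$A_T\ \ge\ P(u):=\frac{(R-u)^2}{2}+F(u). \tag{5}$$

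*Equality holds if and only if $B=F(D)$ and $\sum_i c_i=T_c$, and in that case $u=D$.*

**Proof:** From (3) and $x_{N+1}\ge0$, we have $x_{N+1}\ge R-u\ge0$. Also, $B\ge F(D)\ge F(u)$. Thus, (4) gives (5). Equality requires $B=F(D)$, $u=D$ and $x_{N+1}=R-D$, and by (3) the last of these means $\sum_i c_i=T_c$. Conversely, if $\sum_i c_i=T_c$, then $D=R-x_{N+1}\le R$, so that $u=D$ and $x_{N+1}=R-u$. ∎

## III. Exponentially Decaying Age Model

Here $y_i=x_ie^{-\alpha c_i}$, and the area under the age during the $i$th update is $d_i/\alpha$. The key observation is that the drop $d_i$ is proportional to the sum of the ages at the two ends of the update:

$$d_i=\tau_iw_i,\qquad\text{where}\quad w_i=x_i+y_i,\quad \tau_i=\frac{1-e^{-\alpha c_i}}{1+e^{-\alpha c_i}}=\tanh\frac{\alpha c_i}{2}.$$

Since $x_i^2-y_i^2=d_iw_i$, we obtain

$$D=\sum_{i=1}^N\tau_iw_i,\qquad B=\frac D\alpha+\frac12\sum_{i=1}^N\tau_iw_i^2. \tag{6}$$

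Define

$$q=e^{-\alpha T_c/N},\qquad \rho=N\tanh\frac{\alpha T_c}{2N}=N\,\frac{1-q}{1+q}.$$

**Lemma 2.** *In the exponential model, every policy satisfies*

$$B\ \ge\ \frac D\alpha+\frac{D^2}{2\rho}.$$

*Equality holds if and only if either $D=0$, or $c_i=T_c/N$ and $w_i=D/\rho$ for all $i$.*

**Proof:** The function $\tanh$ is strictly increasing and strictly concave on $[0,\infty)$. Hence $\sum_i\tau_i\le\rho$, with equality exactly when every $c_i$ equals $T_c/N$. By the Cauchy–Schwarz inequality,

$$D^2\le\Big(\sum_i\tau_i\Big)\Big(\sum_i\tau_iw_i^2\Big)\le\rho\sum_i\tau_iw_i^2 ,$$

and (6) gives the bound. If $D=0$, then every $\tau_iw_i$ is zero and equality holds. If $D>0$, the second inequality is tight exactly when every $c_i$ equals $T_c/N$. In that case $\tau_i=\rho/N>0$, and the first inequality is tight exactly when the $w_i$ are all equal, that is, when $w_i=D/\rho$. ∎

We can now read off the optimal policy.

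**Theorem 1.** *Consider the exponential model with $a(0)=0$ and $0<T_c<T$.*

*(a) If $T_c<T-\frac1\alpha$, let*

$$x^*=\frac{T-T_c-\frac1\alpha}{(N+1)-(N-1)q}.$$

*The unique optimal policy is*

$$c_1=\dots=c_N=\frac{T_c}{N},\quad s_1=x^*,\quad s_2=\dots=s_N=(1-q)x^*,\quad s_{N+1}=x^*+\frac1\alpha. \tag{7}$$

*Every update lowers the age from $x^*$ to $qx^*$, the final age is $(1+q)x^*+\frac1\alpha$, and*

$$\min A_T=\frac12\Big(T-T_c-\frac1\alpha\Big)^2\frac{1+q}{(N+1)-(N-1)q}+\frac{T-T_c}{\alpha}-\frac1{2\alpha^2}. \tag{8}$$

*(b) If $T_c\ge T-\frac1\alpha$, a policy is optimal if and only if it updates throughout $[0,T_c]$. This interval may be divided among the $N$ updates in any way, in particular equally, and $\min A_T=(T-T_c)^2/2$.*

**Proof:** By Lemma 2, we may apply Lemma 1 with

$$P(u)=\frac{(R-u)^2}{2}+\frac u\alpha+\frac{u^2}{2\rho}.$$

This parabola has its vertex at $v=\frac{\rho}{1+\rho}\big(R-\frac1\alpha\big)$, so its unique minimizer on $[0,\infty)$ is $v^+$. Thus, every policy has $A_T\ge P(v^+)$. A policy attains this bound if and only if $\sum_ic_i=T_c$, $D=v^+$, and equality holds in Lemma 2.

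In case (a), $v>0$, and these conditions say that $c_i=T_c/N$ and $(1+q)x_i=v/\rho$ for all $i$. Since $(1+q)(1+\rho)=(N+1)-(N-1)q$, the latter means $x_i=x^*$. This determines $s_1,\dots,s_N$ as in (7), and leaves

$$s_{N+1}=R-x^*-(N-1)(1-q)x^*=x^*+\frac1\alpha .$$

All these lengths are positive, so (7) is a policy, and it is the only one that attains the bound. Its cost is

$$P(v)=\frac{(R-\frac1\alpha)^2}{2(1+\rho)}+\frac R\alpha-\frac1{2\alpha^2},$$

which is (8).

In case (b), $v^+=0$, and the conditions are $\sum_ic_i=T_c$ and $D=0$. In this model a positive age never returns to zero. Hence $D=0$ exactly when no positive amount of aging time precedes an update of positive length. Together with $\sum_ic_i=T_c$, this says that the updates fill $[0,T_c]$. The cost is $P(0)=R^2/2$. ∎

In case (a), the minimum age strictly decreases with $N$. Indeed, adding an empty update to the optimal policy for $N$ gives a policy for $N+1$ with the same cost. By (7), that policy is not optimal for $N+1$. Since $\rho\to\alpha T_c/2$ as $N\to\infty$, the minimum tends to

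$$\frac{(T-T_c-\frac1\alpha)^2}{2+\alpha T_c}+\frac{T-T_c}{\alpha}-\frac1{2\alpha^2}.$$

In case (b), the minimum does not depend on $N$.

## IV. Linearly Decaying Age Model

Here $y_i=(x_i-\alpha c_i)^+$, so $d_i\le\alpha c_i$. The area under the age during the $i$th update is $(x_i^2-y_i^2)/(2\alpha)$, whether or not the age spends time at zero. Therefore,

$$D\le\alpha T_c,\qquad B=\frac{\alpha+1}{2\alpha}\sum_{i=1}^N\big(x_i^2-y_i^2\big). \tag{9}$$

**Lemma 3.** *In the linear model, every policy satisfies*

$$B\ \ge\ \frac{\alpha+1}{2\alpha N}\,D^2 .$$

*When $D>0$, equality holds if and only if $x_i=D/N$ and $y_i=0$ for all $i$.*

**Proof:** By the Cauchy–Schwarz inequality,

$$\sum_i\big(x_i^2-y_i^2\big)=\sum_i\big(d_i^2+2d_iy_i\big)\ge\sum_id_i^2\ge\frac{D^2}{N}.$$

Equality means that $d_i=D/N$ and $d_iy_i=0$ for all $i$. When $D>0$, this is the stated condition. ∎

The optimal policy follows as before.

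**Theorem 2.** *Consider the linear model with $a(0)=0$ and $0<T_c<T$, and let*

$$x^*=\min\left\{\frac{\alpha T_c}{N},\ \frac{\alpha(T-T_c)}{\alpha(N+1)+1}\right\}.$$

*A policy is optimal if and only if*

$$s_1=\dots=s_N=x^*,\qquad c_i\ge\frac{x^*}{\alpha}\ \text{ for all } i,\qquad \sum_{i=1}^Nc_i=T_c. \tag{10}$$

*In particular, every optimal policy brings the age to zero in each of $N$ updates, and the choice $c_i=T_c/N$, $s_i=x^*$ for $i\le N$ is always optimal.*

*(a) If $T_c\le\frac{NT}{(\alpha+1)(N+1)}$, then $x^*=\alpha T_c/N$ and this choice is the only optimal policy. It has $s_{N+1}=T-(\alpha+1)T_c$, and*

$$\min A_T=\frac{\alpha(\alpha+1)T_c^2}{2N}+\frac{\big(T-(\alpha+1)T_c\big)^2}{2}. \tag{11}$$

*(b) If $T_c>\frac{NT}{(\alpha+1)(N+1)}$, then $x^*=\frac{\alpha(T-T_c)}{\alpha(N+1)+1}$ and $s_{N+1}=\frac{(\alpha+1)(T-T_c)}{\alpha(N+1)+1}$. With $c_i=T_c/N$, the age stays at zero for a positive time in every update, and*

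$$\min A_T=\frac{(\alpha+1)(T-T_c)^2}{2\big(\alpha(N+1)+1\big)}. \tag{12}$$

**Proof:** By Lemma 3, we may apply Lemma 1 with

$$P(u)=\frac{(R-u)^2}{2}+\frac{\alpha+1}{2\alpha N}\,u^2 ,$$

and (9) gives $u\le\alpha T_c$. This parabola has its vertex at $v=\frac{N\alpha R}{\alpha(N+1)+1}$, which lies in $(0,R)$. Its unique minimizer on $[0,\alpha T_c]$ is therefore $\min\{\alpha T_c,v\}=Nx^*>0$.

Thus, every policy has $A_T\ge P(Nx^*)$. A policy attains this bound if and only if $\sum_ic_i=T_c$, $x_i=x^*$ and $y_i=0$ for all $i\le N$. By (1), these conditions are equivalent to (10). They are met by $c_i=T_c/N$ and $s_i=x^*$, because $\alpha T_c/N\ge x^*$ and the remaining length $s_{N+1}=R-Nx^*$ is positive.

Finally, $\alpha T_c\le v$ is equivalent to $(\alpha+1)(N+1)T_c\le NT$. In that case $x^*=\alpha T_c/N$, so (10) forces $c_i=T_c/N$, and $P(\alpha T_c)$ is (11). Otherwise $x^*=v/N<\alpha T_c/N$, so an update of length $T_c/N$ reaches age zero before it ends, and $P(v)$ is (12). ∎

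The minimum age strictly decreases with $N$ for every $T_c\in(0,T)$. The reason is the same as in Section III, since (10) rules out empty updates. For fixed $N$, $T$ and $T_c$, case (b) applies once $\alpha$ is large, and the minimum tends to $(T-T_c)^2/(2(N+1))$ as $\alpha\to\infty$.

## V. Numerical Results

We evaluate the theorems on five instances from [1], all with $N=2$ and $\alpha=1$. Each row lists an optimal policy with $c_1=c_2=T_c/2$. The first row is rounded to three decimals.

| Model | $T$ | $T_c$ | Vertex $v$ | Optimal $D$ | $(s_1,s_2,s_3)$ | $\min A_T$ |
|---|---|---|---|---|---|---|
| Exponential | 5 | 3 | 0.560 | 0.560 | (0.360, 0.280, 1.360) | 1.720 |
| Exponential | 6 | 5 | 0 | 0 | (0, 0, 1) | 0.5 |
| Linear | 3 | 0.8 | 1.1 | 0.8 | (0.4, 0.4, 1.4) | 1.3 |
| Linear | 3 | 1 | 1 | 1 | (0.5, 0.5, 1) | 1 |
| Linear | 3 | 1.6 | 0.7 | 0.7 | (0.35, 0.35, 0.7) | 0.49 |

In the third row, the vertex exceeds the largest removable age $\alpha T_c=0.8$, so the optimum is at that endpoint. In the fifth row, the budget is more than enough to remove the age $v=0.7$. By (10), any $c_1\in[0.35,1.25]$ with $c_2=1.6-c_1$ is then optimal.

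Our policies and minimum values agree with those of [1], apart from one misprint in its arXiv version. In the formula for the final age, [1, eq. (29)], the term $N/\alpha$ should be $N(1-q)/\alpha$, as equations (26) and (28) of that paper also imply. In the first row, the corrected final age is $1.440$, and $1.440+0.560=T-T_c$ as (3) requires.

## VI. Conclusion and Future Directions

For zero initial age, we reduced the soft update problem under exponential and under linear decay to the minimization of a parabola on an interval. This recovers the schedules, thresholds and minimum ages of [1], and it determines all optimal policies.

The decay law enters the lower bound only through the estimate $B\ge F(D)$ and the allowed range of $D$. It would be interesting to know which other decay laws admit an estimate of this form that a policy attains. Another direction, raised in [1], is to allow updates only in prescribed time windows. Our lower bounds remain valid there, but they need not be attained.
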